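# On the Number of Conditions That Characterize Inclusion of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kočka, Bouckaert and Studený (2001) characterized inclusion of the independence models of two DAGs $K$ and $L$ on $n$ nodes, provided that $K$ has at most one edge more than $L$. They used a fixed list of $O(n^4)$ conditions, each comparing a feature of $L$ with a feature of $K$. We determine how long such a list must be without the proviso. If arbitrary real-valued features are allowed, the least length is $\Theta(n^22^n)$. If each condition compares the values of one decomposable score at $L$ and at $K$, the least length is $n!/(\ln 2)^{n+o(n)}$. This rate is attained by likelihoods of binary data sets built from dependence complexes. We also show that a single d-separation statement can require $n^{(1-o(1))n}$ linear inequalities in the family variables when auxiliary variables are not allowed.

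## 1 Introduction

Two directed acyclic graphs (DAGs) induce the same independence model iff they have the same edges and immoralities (Verma and Pearl 1991). Equivalence can thus be decided by reading a short, fixed list of features off each graph and comparing the results. It is natural to ask for a criterion of the same kind for the inclusion $\mathcal I(K)\subseteq\mathcal I(L)$.

Kočka, Bouckaert and Studený (2001) found one, with conditions on at most four nodes, for the case that $K$ has at most one edge more than $L$. They showed that the general case needs non-local conditions, and conjectured a criterion with one condition per *dependence complex*. Chickering (2002) then proved Meek's conjecture, which describes inclusion by a sequence of transformations. Studený (2005) derived a description by linear inequalities, one for each supermodular set function. These results leave open how many conditions are needed. Non-locality alone does not exclude a short list of global features.

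We answer this question for two kinds of conditions on DAGs with $n$ nodes.

- For conditions $\varphi(L)\le\psi(K)$ with arbitrary real functions $\varphi,\psi$, the shortest list has between $\frac1{36}\binom n22^{n-2}$ and $\binom n22^{n-2}$ members. So comparing all elementary independence statements is optimal up to a constant factor.
- For conditions $Q(L)\le Q(K)$ with $Q$ a decomposable score, the shortest list has between $F(n)e^{-O(\sqrt n\log n)}$ and $F(n)$ members, where $F(n)$ is the number of ordered partitions of an $n$-element set. This is our main result. The upper bound comes from dependence complexes, and the lower bound shows that no other choice of scores saves an exponential factor.

We know of no earlier lower bounds for these quantities. They concern lists fixed in advance, not running time. If the tests may be chosen after looking at $K$, then $O(n^2)$ d-separation tests suffice (Kočka et al. 2001, Lemma 5.2). The closest lower bounds we know are those of Kaibel and Weltge (2015) for integer programs without auxiliary variables, and those of Zhang, Shiragur and Uhler (2024) for testing equivalence with an unknown DAG by independence queries.

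Sections 2 and 3 fix the concepts. Section 4 treats arbitrary conditions. Section 5 constructs the data sets and gives a first superexponential bound, valid for all linear conditions. Section 6 proves the main result.

## 2 Basic concepts

Let $N$ be a linearly ordered set of $n\ge2$ nodes. We write $AB$ for $A\cup B$ and identify a node with its singleton. A *statement* is a triplet $\langle A,B|C\rangle$ of disjoint subsets of $N$. It is *elementary* if $A$ and $B$ are singletons. Identifying $\langle a,b|Z\rangle$ with $\langle b,a|Z\rangle$, there are

$$e(n)=\binom n2 2^{n-2}$$

elementary statements.

### 2.1 Graphical concepts

The parent set of $v$ in a DAG $G$ is $pa_G(v)$, and $G_M$ is the subgraph induced on $M$. The set $M$ is *ancestral* if it contains the parents of all its nodes. An inner node of a path is a *collider* if both path edges at it point to it. A path is *active* given $C$ if its non-colliders avoid $C$ and each collider has a descendant (possibly itself) in $C$. We write $A\perp\!\!\!\perp B\,|\,C\ [G]$ if no path between $A$ and $B$ is active given $C$, and omit $C$ when it is empty.

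### 2.2 Induced models

The model $\mathcal I(G)$ consists of the statements $\langle A,B|C\rangle$ with $A\perp\!\!\!\perp B\,|\,C\ [G]$. We abbreviate $\mathcal I(K)\subseteq\mathcal I(L)$ by $L\preceq K$.

We use the following theorem of Verma and Pearl (1990). Take an ordering of the nodes in which parents precede children, and let $pre(v)$ be the set of predecessors of $v$. Then $\mathcal I(G)$ is the least semigraphoid containing all statements $\langle v,\,pre(v)\setminus pa_G(v)\,|\,pa_G(v)\rangle$. In particular, a discrete distribution factorizes according to $G$ iff it satisfies all of $\mathcal I(G)$.

Given $t=\langle A,B|C\rangle$, list the nodes of $C$, then of $A$, then of $B$, then the rest. Let $K_t$ be the DAG with all forward arrows except those from $A$ to $B$. For elementary $t$ it misses a single edge.

**OBSERVATION 2.1** $L\preceq K_t$ iff $t\in\mathcal I(L)$.

**Proof:** The non-trivial generators of $\mathcal I(K_t)$ are $\langle b,A|CB_b\rangle$ for $b\in B$, where $B_b$ is the part of $B$ listed before $b$. Under the semigraphoid rules they are jointly equivalent to $t$. □

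### 2.3 Ordered partitions

The *ordered Bell number* $F(r)$ counts the ordered partitions of an $r$-element set into non-empty blocks. Clearly $F(r)\le r^r$, and it is classical (Flajolet and Sedgewick 2009) that

$$F(r)\sim\frac{r!}{2(\ln2)^{r+1}}.$$

Let $F_{odd}(r)$ count the ordered partitions with an odd number of blocks. The identity $\sum_j(-1)^jj!\,S(r,j)=(-1)^r$ for Stirling numbers gives $F_{odd}(r)=(F(r)-(-1)^r)/2$. Hence there is a constant $\varepsilon>0$ such that

$$F_{odd}(r)\ge\varepsilon\, r!\,(\ln 2)^{-r}\qquad\text{for all } r\ge1.\tag{1}$$

## 3 Specific concepts

### 3.1 Comparisons and scores

A *comparison* is a condition $\varphi(L)\le\psi(K)$, where $\varphi$ and $\psi$ are real functions on the DAGs over $N$. A list of comparisons *characterizes inclusion* if the pairs satisfying all of them are exactly the pairs with $L\preceq K$. Let $c(n)$ be the least length of such a list.

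Any implication from a property of $L$ to a property of $K$ is a comparison of indicator functions. This covers the graphical conditions (a)–(e) of Kočka et al. (2001) once their nodes are fixed. It also covers their enforced inclusion condition, which amounts to the $e(n)$ comparisons

$$\langle u,v|Z\rangle\notin\mathcal I(L)\ \Rightarrow\ u,v\text{ are adjacent in }K\ \text{ or }\ Z\ne pa_K(u)\,pa_K(v).$$

A *decomposable score* is a function of the form

$$Q(G)=\sum_{v\in N}q(v,pa_G(v))$$

with $q$ real-valued. Equivalently, it is a linear function of the *family variables*, which are the indicators of the events $pa_G(v)=P$. Let $s(n)$ be the least number of decomposable scores $Q_1,\dots,Q_s$ such that

$$L\preceq K\quad\text{iff}\quad Q_i(L)\le Q_i(K)\ \text{ for all } i.$$

Each score in such a list is *monotone*, meaning that $L\preceq K$ implies $Q(L)\le Q(K)$. The standard example of a monotone decomposable score is the maximized log-likelihood of a discrete data set.

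### 3.2 Dependence complexes and arrangements

We recall the following fact.

**LEMMA 3.1** (Kočka et al. 2001, Lemma 3.1) Suppose $\langle a,b|C\rangle\notin\mathcal I(G)$. Then $G$ contains a path $\pi$ between $a$ and $b$ that is active given $C$, together with a directed path from $d$ to $C$ for every collider $d\notin C$ of $\pi$. These directed paths can be chosen pairwise disjoint and meeting $\pi$ only in their first nodes.

The union of these paths is a *dependence complex*. The next notion records a complex up to the internal structure of its parts.

An *arrangement* of a set $W\subseteq N$ is an ordered partition

$$\Pi=(X_0,R_1,X_1,\dots,R_m,X_m),\qquad m\ge0,$$

of $W$ into non-empty blocks. We call the $X_i$ *sections* and the $R_i$ *ropes*. The *listing* of $\Pi$ runs through the blocks in order, and through each block in the order of $N$. The first node of a rope is its *top* and the last is its *end*; they may coincide. Earlier nodes of a rope are *above* later ones.

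The DAG $L_\Pi$ over $W$ has an arrow from each node to the next node of the same block. In addition, the top of $R_i$ has two parents: the last node of $X_{i-1}$ and the first node of $X_i$. Here is an example with $m=2$:

```
a → • → • ← • → z2 ← • → b
        ↓
        z1
```

For $|W|\ge2$, the *endpoints* $a,b$ of $\Pi$ are the first and last nodes of the listing. Put $t_\Pi=\langle a,b|Z\rangle$, where $Z$ is the set of ends of ropes. The following facts are immediate.

**OBSERVATION 3.1** The underlying graph of $L_\Pi$ is a tree, and only tops can be colliders. Two nodes whose blocks lie on opposite sides of a rope are d-separated by $\emptyset$. One has $\langle a,b|C\rangle\notin\mathcal I(L_\Pi)$ iff $C$ avoids all sections and meets all ropes. In particular, $t_\Pi\notin\mathcal I(L_\Pi)$.

## 4 Arbitrary comparisons

**THEOREM 4.1** For every $n\ge2$ one has $e(n)/36\le c(n)\le e(n)$.

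**Proof:** A model $\mathcal I(G)$ is determined by its elementary statements. So the conditions "$t\notin\mathcal I(L)\Rightarrow t\notin\mathcal I(K)$" for elementary $t$ give the upper bound.

For the lower bound, consider pairs $(t,U)$ with $t=\langle a,b|Z\rangle$ elementary and $U\subseteq N\setminus ab$. The *weight* of $(t,U)$ is the probability of obtaining $U$ when the nodes of $N\setminus ab$ are selected independently with probability $2/3$. Call the pair *good* if $|U\cap Z|\le|U\setminus Z|$. Complementing $Z$ in $N\setminus ab$ shows that the good pairs have total weight at least $e(n)/2$.

For a good pair, form a path from $a$ to $b$ with inner node set $U$ in which no two nodes of $Z$ are consecutive. Direct the edges at nodes of $Z$ towards these nodes, and all other edges towards $b$. Leave the remaining nodes isolated, and call the resulting DAG $L(t,U)$. In it, $a$ and $b$ are d-connected given $Z'$ iff $Z'\cap U=Z\cap U$. In particular $L(t,U)\not\preceq K_t$. So in any characterizing list some comparison *rejects* $(t,U)$, in the sense that $\varphi(L(t,U))>\psi(K_t)$. It suffices to show that one comparison rejects total weight at most 18.

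Order the elementary statements by non-decreasing $\psi(K_t)$. Suppose $(t,U)$ is rejected and put $L=L(t,U)$. For each $t'$ up to and including $t$ we have $\varphi(L)>\psi(K_{t'})$. Hence $L\not\preceq K_{t'}$, that is, $t'\notin\mathcal I(L)$.

Let $\{a,b\}$ be the $i$-th distinct pair of nodes to appear in the ordering, and let $t$ be the $j$-th statement about this pair. There are two restrictions on $U$, both determined by $t$ and the ordering.

- The first $i$ pairs cover at least $p(i)=\min\{p:\binom p2\ge i\}$ nodes. None of these is isolated in $L$. So $U$ contains $p(i)-2$ prescribed nodes.
- The first $j$ statements about $\{a,b\}$ have distinct conditioning sets, so at least $\lceil\log_2j\rceil$ nodes lie in some but not all of these sets. All $j$ sets have the same intersection with $U$. So $U$ avoids $\lceil\log_2j\rceil$ prescribed nodes.

If the two prescribed sets overlap, no $U$ qualifies. Otherwise the two events are independent. Since $(i,j)$ determines $t$, the rejected weight is at most

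$$\sum_{i\ge1}\left(\tfrac23\right)^{p(i)-2}\sum_{j\ge1}3^{-\lceil\log_2j\rceil}
=\Big(\sum_{p\ge2}(p-1)\left(\tfrac23\right)^{p-2}\Big)\Big(1+\sum_{r\ge1}2^{r-1}3^{-r}\Big)=9\cdot2.\qquad\square$$

**REMARK 4.1** In a characterizing list, both $\varphi$ and $\psi$ can be replaced by the monotone function $G\mapsto\max_{L\preceq G}\varphi(L)$. Thus $c(n)$ is the order dimension (Dushnik and Miller 1941) of the poset of DAG models. By the main result of Kočka et al. (2001), $O(n^4)$ comparisons suffice for pairs in which $K$ has at most one extra edge. Theorem 4.1 shows that no list of polynomial length covers all pairs, however non-local its members are. ◊

## 5 Linear conditions

We first turn dependence complexes into scores. Given an arrangement $\Pi=(X_0,R_1,\dots,X_m)$ of $W\subseteq N$, form a binary data set with one record for each $(\xi_0,\dots,\xi_m)\in\{0,1\}^{m+1}$. In this record,

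- the nodes of $X_i$ have value $\xi_i$,
- the nodes of $R_i$ have value $\xi_{i-1}+\xi_i \bmod 2$,
- the nodes outside $W$ have value 0.

Let $P_\Pi$ be the empirical distribution and $Q_\Pi(G)$ the maximized log-likelihood of $G$. The idea of placing copies and parities along an active path goes back to Geiger and Pearl (1990).

**LEMMA 5.1** $L\preceq K$ iff $Q_\Pi(L)\le Q_\Pi(K)$ for all arrangements $\Pi$ of subsets of $N$. Consequently, $s(n)\le F(n)$.

**Proof:** If $L\preceq K$, then every distribution factorizing according to $L$ also does so according to $K$. This gives the inequalities.

Otherwise choose $\langle a,b|C\rangle\in\mathcal I(K)\setminus\mathcal I(L)$ and a complex in $L$ as in Lemma 3.1. The colliders $d_1,\dots,d_m$ cut the rest of $\pi$ into non-empty pieces $X_0,\dots,X_m$. Let $R_i$ be the node set of the directed path from $d_i$ to $C$, or $\{d_i\}$ if $d_i\in C$. This defines an arrangement $\Pi$.

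Within the complex, one node of $X_i$ has no parent, and each other node of $X_i$ has a single parent, which lies in $X_i$. So $P_\Pi$ can be generated along the complex by fair coins, copying and addition modulo 2. Therefore it factorizes according to $L$.

The set $C$ meets every $R_i$ and no $X_i$. Given the values on $C$, the value at $a$ is therefore uniform and determines the value at $b$. So $P_\Pi$ does not factorize according to $K$. The empirical distribution is the unique unconstrained maximizer of the likelihood, and hence $Q_\Pi(K)<Q_\Pi(L)$.

Finally, appending the block $N\setminus W$ whenever it is non-empty maps the arrangements injectively to the ordered partitions of $N$. □

Integer programs for structure learning often use the family variables, in which acyclicity takes fewer than $2^n$ inequalities (Jaakkola et al. 2010; Cussens 2011). One independence statement can take far more, even with acyclicity given for free. The proof uses the hiding set method of Jeroslow (1975) and Kaibel and Weltge (2015).

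**THEOREM 5.1** For every elementary $t$, some system of at most $F(n)$ linear inequalities in the family variables is satisfied by exactly those DAGs $L$ with $t\in\mathcal I(L)$. For a suitable elementary $t$, every such system has at least $\exp(n\ln n-n\ln\ln n-O(n))$ members.

**Proof:** For the first claim take the inequalities $Q_\Pi(L)\le Q_\Pi(K_t)$.

For the second, let $n$ be large, $k=\lceil\ln n\rceil$ and $m=\lfloor (n-1)/(k+1)\rfloor$. Choose nodes $x_0,\dots,x_m$ and disjoint $m$-element sets $Y_1,\dots,Y_k$ of further nodes. Put $t=\langle x_0,x_m|Y_k\rangle$. Every choice of bijections $\sigma_j:\{1,\dots,m\}\to Y_j$ defines a DAG with the arrows

$$x_{i-1}\to\sigma_1(i)\leftarrow x_i,\qquad\sigma_1(i)\to\sigma_2(i)\to\dots\to\sigma_k(i)\qquad(1\le i\le m).$$

None of these $(m!)^k$ DAGs represents $t$, so each violates an inequality of the system.

Let $L\ne L'$ be two of them, and let $y$ be a node with different parent sets in $L$ and $L'$. Exchanging these two parent sets turns $L,L'$ into DAGs $G,G'$. Write $y=\sigma_j(i)$ in terms of $L$. If $j=1$, then $G$ has no path between $x_0$ and $x_m$. If $j>1$, the only such path has the collider $\sigma_1(i)$, which now has no descendant in $Y_k$. Thus $t\in\mathcal I(G)$, and likewise $t\in\mathcal I(G')$.

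Every linear function $\varphi$ of the family variables satisfies $\varphi(L)+\varphi(L')=\varphi(G)+\varphi(G')$. So $L$ and $L'$ cannot violate the same inequality. It remains to note that

$$k\ln m!\ge km(\ln m-1)=n\ln n-n\ln\ln n-O(n).\qquad\square$$

This gives a lower bound on $s(n)$ that misses $F(n)$ by a factor of about $(\ln n)^n$. The next section uses monotonicity to reduce that factor to $e^{o(n)}$.

## 6 Decomposable scores

**THEOREM 6.1** $\;F(n)\,e^{-O(\sqrt n\log n)}\le s(n)\le F(n)$.

Throughout this section $Q$ is a fixed monotone decomposable score. We say that $Q$ *detects* an arrangement $\Pi$ of $N$ if $Q(L_\Pi)>Q(K_{t_\Pi})$. Since $L_\Pi\not\preceq K_{t_\Pi}$, a characterizing list must detect every arrangement of $N$. We shall exhibit a large family of arrangements of which $Q$ detects only $e^{O(\sqrt n\log n)}$.

### 6.1 The set function of a score

For $A=\{v_1,\dots,v_r\}$ put

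$$h(A)=-\sum_{i=1}^r q(v_i,\{v_1,\dots,v_{i-1}\}).$$

This does not depend on the enumeration of $A$. Indeed, all DAGs that are complete on $A$ and have no other edges are equivalent, so they have the same score. It follows that $q(v,P)=h(P)-h(Pv)$. For disjoint sets $A,B,C$ and a DAG $G$ over $W\subseteq N$ define

$$I(A;B|C)=h(AC)+h(BC)-h(ABC)-h(C),$$

$$D(G)=\sum_{v\in W}\big(h(v\,pa_G(v))-h(pa_G(v))\big)-h(W).$$

We write $I(t)$ for $I(A;B|C)$ when $t=\langle A,B|C\rangle$. For the likelihood score, $h$, $I$ and $D$ are multiples of entropy, conditional mutual information and divergence from the model. Such representations are standard (Studený 2005; Cussens, Haws and Studený 2017). For polymatroids, part (i) below is also proved by Kenig (2021).

**OBSERVATION 6.1**

(i) $I(t)\ge0$ and $D(G)\ge0$. If $t\in\mathcal I(G)$, then $I(t)\le D(G)$.

(ii) $I(A;BB'|C)=I(A;B|C)+I(A;B'|BC)$. Hence $I$ does not decrease when a node is added to one of its first two arguments, or is moved there from the third.

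(iii) Deleting an arrow $u\to v$ increases $D(G)$ by $I(u;v\,|\,pa_G(v)\setminus u)$.

(iv) If $M$ is ancestral in $G$, then replacing $G_M$ by another DAG $H$ over $M$ yields a DAG and changes $D$ by $D(H)-D(G_M)$.

**Proof:** Telescoping gives $D(K_t)=I(t)$, and $D=0$ for complete DAGs. On DAGs over $W$, the function $D$ equals a constant minus the score of the DAG padded with isolated nodes. Padding preserves $\preceq$, so (i) follows from monotonicity and Observation 2.1. The identities in (ii)–(iv) follow directly from the definitions. □

In this notation, $Q$ detects $\Pi$ iff $D(L_\Pi)<I(t_\Pi)$. In that case (i) gives

$$D(L_\Pi)<D(G)\quad\text{for every DAG } G \text{ over } N \text{ with } t_\Pi\in\mathcal I(G).\tag{2}$$

### 6.2 The two sides of a rope

**LEMMA 6.1** Suppose $Q$ detects an arrangement $\Pi$ with endpoints $a,b$. Let $A$ and $B$ be the unions of the blocks before and after a rope $R$. Then

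$$I(T;B)<I(T;A\setminus T)\quad\text{whenever }\emptyset\ne T\subseteq A\setminus a,$$

$$I(T;A)<I(T;B\setminus T)\quad\text{whenever }\emptyset\ne T\subseteq B\setminus b.$$

**Proof:** Consider the first claim. Let $y$ be the first node of $T$ in the listing, and let $M$ consist of $y$ and all later nodes. Then $TB\subseteq M$. Let $x$ be the neighbour of $y$ on the path from $y$ to $a$ in $L_\Pi$. It is listed before $y$, so $x\in A\setminus T$. Delete the edge between $x$ and $y$, and call the result $L^-$.

If the head of the deleted arrow had only one parent, then $D$ increases by $I(x;y)$. Otherwise the head is a top whose other parent $w$ lies in $A$, and the increase is $I(x;y|w)$. This is at most $I(xw;y)$ and also at most $I(x;yw)$. So in all cases, whether or not $w\in T$,

$$D(L^-)\le D(L_\Pi)+I(T;A\setminus T).$$

There are two possibilities for $M$.

**I.** The node $y$ is a section node or a top. Then $M$ is a connected component of $L^-$.

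**II.** The node $y$ lies below the top $d$ of its rope. Then the only edge of $L^-$ between $M$ and $N\setminus M$ is the arrow into $d$ from the following section. Moreover, the end of the rope is no longer a descendant of $d$.

In both cases $M$ is ancestral in $L^-$. Replace $L^-_M$ by a complete DAG to obtain $G$. In case I, $G$ has no path between $a$ and $b$. In case II, every such path has $d$ as a collider, and no end of a rope is a descendant of $d$. Thus $t_\Pi\in\mathcal I(G)$.

We have $T\perp\!\!\!\perp B$ in $L_\Pi$, and hence in its subgraph $L^-_M$. So $D(L^-_M)\ge I(T;B)$, and (2) gives

$$D(L_\Pi)<D(G)=D(L^-)-D(L^-_M)\le D(L_\Pi)+I(T;A\setminus T)-I(T;B).$$

For the second claim, list the blocks and the nodes of each section from $b$ towards $a$, but each rope still from top to end. The argument is unchanged, because it did not use the direction of the sections. □

**LEMMA 6.2** Suppose $Q$ detects two arrangements with the same first node, the same last node and a common rope $R$. Then the same set of nodes precedes $R$ in both.

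**Proof:** Let $A,B$ and $A',B'$ be the sides of $R$ in the two arrangements. If $A\ne A'$, we may assume by symmetry that $T=A\cap B'$ is non-empty. It contains neither endpoint. Also $A\setminus T\subseteq A'$ and $B'\setminus T\subseteq B$. Apply the first part of Lemma 6.1 to the first arrangement and the second part to the other:

$$I(T;B)<I(T;A\setminus T)\le I(T;A')<I(T;B'\setminus T)\le I(T;B).$$

This is a contradiction. □

### 6.3 Two arrangements of the same set

We next show that two different arrangements cannot both have $D$ small compared with $I(t_\Pi)$. It is essential that the constant does not depend on the number of nodes.

**LEMMA 6.3** Let $\Pi$ be an arrangement of $W$ with endpoints $a,b$, and let $C\subseteq W$ avoid its sections. Let $u,v$ be distinct section nodes, and let $Y$ be the part of $C$ listed between them. Then

$$I(a;b|C)\le I(u;v|Y)+2D(L_\Pi).$$

**Proof:** Assume that $u$ precedes $v$. Let $U$ be the set of nodes listed before $u$, and $V$ the set listed after $v$. By Observation 6.1(ii),

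$$I(a;b|C)\le I(Uu;Vv|Y)=I(u;v|Y)+I(U;v|uY)+I(Uu;V|vY).$$

Every path from $U$ to $v$ passes through $u$, and every path from $Uu$ to $V$ passes through $v$. Section nodes are never colliders. So each of the last two terms is at most $D(L_\Pi)$. □

**LEMMA 6.4** Let $\Pi\ne\Pi'$ be arrangements of the same set $W$, with the same first node $a$ and the same last node $b$. Then

$$I(t_\Pi)\le3\big(D(L_\Pi)+D(L_{\Pi'})\big).$$

**Proof:** Write $L=L_\Pi$, $L'=L_{\Pi'}$, $t_\Pi=\langle a,b|Z\rangle$ and $\delta=D(L)+D(L')$. We assume $I(a;b|Z)>3\delta$ and derive $\Pi=\Pi'$.

The assumption implies $t_\Pi\notin\mathcal I(L')$. So $Z$ avoids the sections of $\Pi'$ and meets all its ropes. For $z\in Z$, let $R(z)$ and $R'(z)$ be the ropes containing $z$ in $\Pi$ and $\Pi'$. Lemma 6.3 applies to both arrangements with $C=Z$ and yields two facts.

(α) If distinct nodes $u,v$ share a section in one of the arrangements, then $I(u;v)>\delta$.

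(β) Suppose a rope of one arrangement contains exactly one node $z$ of $Z$, and let $u,v$ be the parents of its top, in either order. Then there is no set $S$ with $u\in S\subseteq W\setminus vz$ such that $v\perp\!\!\!\perp S$ in the DAG of this arrangement and $v\perp\!\!\!\perp z\,|\,S$ in the other DAG.

Indeed, a set $S$ as in (β) would give

$$\delta<I(u;v|z)\le I(Sz;v)=I(S;v)+I(z;v|S)\le\delta.$$

*Step 1. No section node of $\Pi$ lies below a node of $Z$ in a rope of $\Pi'$.*

Such a node $y$ would satisfy $y\perp\!\!\!\perp b\,|\,Z\ [L']$ and $a\perp\!\!\!\perp b\,|\,yZ\ [L]$. Then $I(a;b|Z)\le I(y;b|Z)+I(a;b|yZ)\le\delta$, contrary to the assumption.

*Step 2. For $z\in Z$, every node above $z$ in $R'(z)$ belongs to $R(z)$.*

Otherwise let $y$ be the lowest exception. Name the parents of the top of $R(z)$ in $L$ as $u,v$, so that $v$ and $y$ are on opposite sides of $R(z)$. Then $v\perp\!\!\!\perp\{u,y\}\ [L]$.

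The node $v$ is not below $y$ in $R'(z)$: the nodes below $y$ down to $z$ belong to $R(z)$, and those below $z$ are excluded by Step 1. Hence the path from $z$ to $v$ in $L'$ has $y$ as a non-collider. This contradicts (β) with $S=\{u,y\}$.

Since $R(z)\cap Z=\{z\}$, Step 2 shows that each rope of $\Pi'$ contains exactly one node of $Z$. Steps 1 and 2 together show that every section node of $\Pi$ is a section node of $\Pi'$.

*Step 3. $R(z)=R'(z)$ for all $z\in Z$.*

Suppose $R(z)\setminus R'(z)$ is non-empty, and let $y$ be its lowest node in $R(z)$. It lies above the end $z$. Name the parents of the top of $R'(z)$ in $L'$ as $u,v$, so that $v$ and $y$ are on opposite sides of $R'(z)$. Then $v\perp\!\!\!\perp\{u,y\}\ [L']$.

All nodes below $y$ in $R(z)$ belong to $R'(z)$, and $v$ does not. So the path from $z$ to $v$ in $L$ has $y$ as a non-collider, again contradicting (β).

Thus $R(z)\subseteq R'(z)$ for all $z$. The analogous inclusion holds for the sets of section nodes. Both arrangements partition $W$, so all these inclusions are equalities.

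*Step 4. The two arrangements have the same sections.*

Nodes $u,v$ in different sections of one arrangement are d-separated by $\emptyset$ in its DAG, so $I(u;v)\le\delta$. By (α) they are in different sections of the other arrangement too.

*Step 5. Each rope $R(z)$ has the same two neighbouring sections in $\Pi$ and $\Pi'$.*

Let $u',v'$ be the parents of its top in $L'$. If the claim fails, then one parent $v$ of its top in $L$ lies in a section containing neither $u'$ nor $v'$. Let $u$ be the other parent in $L$, and put $S=\{u,u',v'\}$. Then $v\perp\!\!\!\perp S\ [L]$, while the path from $z$ to $v$ in $L'$ has $u'$ or $v'$ as a non-collider. This contradicts (β).

So $\Pi$ and $\Pi'$ have the same blocks and the same pairs of neighbouring blocks. Both start with the section containing $a$. Hence $\Pi=\Pi'$. □

### 6.4 Counting detected arrangements

Consider arrangements of $N$ of the form

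$$\Pi=(\Pi_1,\{c_1\},\Pi_2,\dots,\{c_{k-1}\},\Pi_k),\tag{3}$$

where $\Pi_j$ is an arrangement of a set $W_j$ with $|W_j|\ge2$. Each $\{c_j\}$ is then a rope of $\Pi$. Write $t_{\Pi_j}=\langle a_j,b_j|Z_j\rangle$.

**LEMMA 6.5** If $Q$ detects the arrangement (3), then for every $j$,

$$\sum_{i=1}^kD(L_{\Pi_i})<I(t_{\Pi_j}).$$

**Proof:** Each $W_i$ is ancestral in $L_\Pi$ and induces $L_{\Pi_i}$. Replace $L_{\Pi_j}$ by the DAG $K_{t_{\Pi_j}}$ over $W_j$, and every other $L_{\Pi_i}$ by a complete DAG. By Observation 6.1(iv), the resulting DAG $G$ has

$$D(G)=D(L_\Pi)-\sum_iD(L_{\Pi_i})+I(t_{\Pi_j}).$$

By (2) it suffices to show that $t_\Pi=\langle a_1,b_k|Z\rangle$ belongs to $\mathcal I(G)$.

The only edges leaving $W_j$ are $a_j\to c_{j-1}$ and $b_j\to c_j$, where these exist. So any path between $a_1$ and $b_k$ contains a subpath from $a_j$ to $b_j$ inside $W_j$. This subpath has inner nodes, because $a_j$ and $b_j$ are non-adjacent.

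If some inner node is outside $Z_j$, take the last such node in the ordering that defines $K_{t_{\Pi_j}}$. It is a collider with no descendant in $Z$. Otherwise the neighbour of $a_j$ on the subpath lies in $Z_j\subseteq Z$ and is a parent of $a_j$, hence a non-collider. In both cases the path is not active given $Z$. □

**Proof of Theorem 6.1:** The upper bound is Lemma 5.1. For the lower bound let $n\ge17$ and $k=\lceil\sqrt n\,\rceil$. Since $2k\le n-k+1\le k^2$, we can fix integers $n_1,\dots,n_k$ between 2 and $k$ with sum $n-k+1$. Let $\mathcal F$ be the family of arrangements (3) with $|W_j|=n_j$ for all $j$. The sizes determine the decomposition (3), so by (1),

$$|\mathcal F|=n!\prod_{j=1}^k\frac{F_{odd}(n_j)}{n_j!}\ge n!\,\varepsilon^k(\ln2)^{-(n-k+1)}=F(n)\,e^{-O(\sqrt n)}.$$

Sort the members of $\mathcal F$ detected by $Q$ into groups according to the sequence of all nodes $a_j,b_j,c_j$. There are at most $n^{3k}$ groups.

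Let $\Pi\ne\Pi'$ belong to one group. Lemma 6.2, applied to each rope $\{c_j\}$, shows that they have the same sets $W_1,\dots,W_k$. Put

$$E=\sum_jD(L_{\Pi_j}),\qquad E'=\sum_jD(L_{\Pi'_j}),\qquad J=\{j:\Pi_j\ne\Pi'_j\}.$$

By symmetry assume $E\ge E'$. As $J$ is non-empty, Lemmas 6.5 and 6.4 give

$$|J|\,E<\sum_{j\in J}I(t_{\Pi_j})\le3(E+E')\le6E.$$

Therefore $|J|\le5$. Every member of a group thus arises from any fixed member by changing at most five of the $\Pi_j$. So a group has at most $(kF(k))^5\le k^{5(k+1)}$ members.

Consequently, $Q$ detects at most $n^{3k}k^{5(k+1)}=e^{O(\sqrt n\log n)}$ members of $\mathcal F$. A characterizing list must detect all of $\mathcal F$, which proves the bound. □

**REMARK 6.1** For odd $n\ge3$ there is also the explicit bound $s(n)\ge(n-2)!$. Take the arrangements of $N$ with singleton blocks and fixed first and last nodes, and suppose $Q$ detects two of them, $\Pi$ and $\Pi'$. If they have the same ropes, Lemma 6.2 forces $\Pi=\Pi'$. Otherwise each of the two DAGs represents the statement of the other arrangement, which gives the contradiction

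$$I(t_{\Pi'})\le D(L_\Pi)<I(t_\Pi)\le D(L_{\Pi'})<I(t_{\Pi'}).$$

For example, $s(21)>10^{17}$, whereas $c(21)<1.2\cdot10^8$. ◊

**REMARK 6.2** For $G$ over $N$, the value $D(G)$ is the scalar product of the supermodular function $-h$ with the standard imset $u_G$ of Studený (2005). His criterion says that $L\preceq K$ iff $u_L-u_K$ has non-negative scalar product with every supermodular function. So $s(n)$ is also the least number of supermodular functions that suffice in this criterion.

For equivalence, by contrast, equality of a single score suffices. By Lemma 5.1 the values $Q_\Pi(G)$ determine $\mathcal I(G)$. A generic positive combination of the $Q_\Pi$ therefore takes different values on all equivalence classes. ◊

## 7 Conclusion

The short lists of conditions known for equivalence and for one extra edge have no counterpart for general inclusion. The shortest fixed list of comparisons has length $\Theta(n^22^n)$, so the enforced inclusion condition of Kočka et al. (2001), written out as such a list, is optimal within a factor of 36. The shortest list of decomposable scores has length $n!/(\ln2)^{n+o(n)}$, and the data sets derived from their dependence complexes are optimal within a factor of $e^{O(\sqrt n\log n)}$. In both lower bounds, the pairs that have to be rejected are simple: $L$ is a forest with at most two parents per node, and $K$ misses one edge.

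We leave open whether $s(n)=\Theta(F(n))$, and whether the rate of Theorem 6.1 also holds for the general linear systems of Theorem 5.1.

## References

Chickering, D. M. (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research* 3, 507–554.

Cussens, J. (2011). Bayesian network learning with cutting planes. *Uncertainty in Artificial Intelligence* 27. arXiv:1202.3713.

Cussens, J., Haws, D. and Studený, M. (2017). Polyhedral aspects of score equivalence in Bayesian network structure learning. *Mathematical Programming* 164. arXiv:1503.00829.

Dushnik, B. and Miller, E. W. (1941). Partially ordered sets. *American Journal of Mathematics* 63, 600–610.

Flajolet, P. and Sedgewick, R. (2009). *Analytic Combinatorics*. Cambridge University Press.

Geiger, D. and Pearl, J. (1990). On the logic of causal models. *Uncertainty in Artificial Intelligence* 4.

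Jaakkola, T., Sontag, D., Globerson, A. and Meilă, M. (2010). Learning Bayesian network structure using LP relaxations. *Artificial Intelligence and Statistics* 13.

Jeroslow, R. G. (1975). On defining sets of vertices of the hypercube by linear inequalities. *Discrete Mathematics* 11, 119–124.

Kaibel, V. and Weltge, S. (2015). Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming* 154. arXiv:1311.3255.

Kenig, B. (2021). Approximate implication with d-separation. *Uncertainty in Artificial Intelligence* 37. arXiv:2105.14463.

Kočka, T., Bouckaert, R. R. and Studený, M. (2001). On characterizing inclusion of Bayesian networks. *Uncertainty in Artificial Intelligence* 17, 261–268. arXiv:1301.2282.

Studený, M. (2005). *Probabilistic Conditional Independence Structures*. Springer.

Verma, T. and Pearl, J. (1990). Causal networks: semantics and expressiveness. *Uncertainty in Artificial Intelligence* 4.

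Verma, T. and Pearl, J. (1991). Equivalence and synthesis of causal models. *Uncertainty in Artificial Intelligence* 6.

Zhang, J., Shiragur, K. and Uhler, C. (2024). Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759.
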